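# Gittins index processes for simultaneous allocation: Matroids and gross substitutes

Claude

*Autonomous unpublished manuscript*

(dynamic allocation/optimal stopping/sharp inequalities)

**ABSTRACT** We extend the index theorem of El Karoui and Karatzas [El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* 90, 1232–1236] to non-markovian bandits in which a set of arms is engaged in each period. The set may be constrained by any matroid or, more generally, valued by a function with the gross substitutes property. This property is necessary and sufficient for the classical formula for the reward of an index strategy to persist. Under a sign condition, which is automatic for matroids, every index strategy earns at least a fraction $\rho(\beta)$ of the optimal value. We determine the best constant $\rho(\beta)$ for every discount factor $\beta$; its infimum is about 0.674. No other priority rule has a better guarantee.

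## Section 1. Introduction

Suppose that $d$ projects ("arms") compete for several machines, and that not every machine suits every project. In each period one engages a feasible set of arms. These yield random rewards that depend on their histories, and the other arms stand still. A natural rule is to choose the feasible set whose Gittins indices have the largest sum. How much of the optimal discounted reward does this rule secure?

With one machine it secures all of it. This is Gittins's theorem (1), to which Whittle (2) added an integral formula for the value. The Markov assumption was removed in refs. 3 and 4. El Karoui and Karatzas (5) showed that Whittle's formula solves the Bellman equation in that generality, and Wang (6) relaxed their independence assumption to the conditional independence property (F4). All these results allow one arm per period.

With several machines the rule can be suboptimal. For identical machines, Pandelis and Teneketzis (7) and Bergemann and Välimäki (8) found conditions under which it remains optimal. Glazebrook and Wilkinson (9) constructed index-based policies that are nearly optimal when discounting is light, and refs. 10 and 11 give constant-factor guarantees for policies derived from linear programs. Matroids appear in ref. 12, where they constrain a final selection made after undiscounted exploration, and in ref. 13, where they constrain each period but the mean rewards do not evolve. We know of no published guarantee for Gittins's rule when a general matroid constrains each period.

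Here we replace the retirement reward of ref. 5 by a function of the engaged set. We compute the reward of every index strategy and compare it, with the best possible constant, to a random field that extends Whittle's integral. The main theorem of ref. 5 is recovered as a special case. In general the conclusion is an inequality rather than exact optimality, and we prove that this is unavoidable.

Three ideas are borrowed. Replacing rewards by running minima of indices goes back to refs. 4 and 5 and to Weber's prevailing charges (14). Our use of gross substitutes resembles the argument of Kelso and Crawford (15) that unrejected offers remain open. Inequality **7.5** is of the kind used for greedy algorithms by Nemhauser *et al.* (16); their treatment of it would give the constant $1-1/e$, which is not sharp here.

*Section 2* concerns a single arm, and *Section 3* formulates the allocation problem. *Section 4* solves the extremal problem that produces $\rho(\beta)$. The main theorem is in *Section 5*, and its sharpness and converses are in *Section 6*. Proofs are deferred to *Section 7*.

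## Section 2. Optimal Stopping and Index Sequences

Fix $\beta\in(0,1)$ and a filtration $\{\mathcal F(t)\}_{t\ge0}$. Let the rewards $h(t+1)$ be real and $\mathcal F(t)$-measurable, with

$$E\sum_{t\ge0}\beta^t|h(t+1)|<\infty. \qquad \textbf{[2.1]}$$

For $m\in\mathbf R$, with $\tau$ ranging over possibly infinite stopping times, put

$$Q(t;m)\triangleq\operatorname*{esssup}_{\tau\ge t+1}E\Big[\sum_{u=t}^{\tau-1}\beta^{u-t}\{h(u+1)-(1-\beta)m\}\,\Big|\,\mathcal F(t)\Big].$$

Then $V(t;m)=m+Q^+(t;m)$ is the value of the stopping problem with retirement reward $m$. Its dynamic programming equation (chapter VI of ref. 17) reads

$$Q(t;m)=h(t+1)-(1-\beta)m+\beta E[Q^+(t+1;m)\mid\mathcal F(t)]. \qquad \textbf{[2.2]}$$

The difference quotients of $Q(t;\cdot)$ lie in $[-1,-(1-\beta)]$. Extending from rational $m$, we choose a version for which this holds on all of $\mathbf R$. The *Gittins index* $M(t)$ is the unique zero of $Q(t;\cdot)$. It is integrable, and $(1-\beta)M(t)\ge h(t+1)$ by Eq. **2.2**. Equality holds when the rewards are nonincreasing.

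For a fixed starting time $s$, let

$$L(u)\triangleq\min_{0\le j\le u}M(s+j),\qquad X(u)\triangleq Q(s+u;L(u)).$$

The next lemma is a one-step form of a known martingale property (cf. proposition 3.4 of ref. 6).

LEMMA 2.1. *We have $X(u)\ge0$, with equality exactly when $M(s+u)=L(u)$, and*

$$h(s+u+1)-(1-\beta)L(u)=X(u)-\beta E[X(u+1)\mid\mathcal F(s+u)]. \qquad \textbf{[2.3]}$$

## Section 3. The Simultaneous Allocation Problem

Each arm $i=1,\dots,d$ has a filtration $\{\mathcal F_i(t)\}$ and rewards $h_i$ as in *Section 2*. The information available at $q\in\mathbf N_0^d$ is a σ-field $\mathcal F(q)$ that increases with $q$ and contains every $\mathcal F_i(q_i)$. We assume that

$$E[\xi\mid\mathcal F(q)]=E[\xi\mid\mathcal F_i(q_i)] \qquad \textbf{[3.1]}$$

for all $i$, all $q$, and all integrable $\mathcal F_i(\infty)$-measurable $\xi$. This holds for the independent arms of ref. 5. It also holds under (F4) when the $\mathcal F_i$ are the filtrations along the coordinate axes.

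The interaction among arms is a function $g$ from subsets of $\{1,\dots,d\}$ to $\mathbf R\cup\{-\infty\}$. A set $A$ is *feasible* if $g(A)>-\infty$, and we assume that some set is. Engaging $A$ yields $(1-\beta)g(A)$ in addition to the rewards of its arms.

A *schedule* is a sequence $B=\{B(t)\}_{t\ge0}$ of feasible sets. Write $N_i(t)=\#\{u<t:i\in B(u)\}$ and, for a starting point $s\in\mathbf N_0^d$, write $T(t)=s+N(t)$. A *strategy* for $s$ is a random schedule such that $\{T(t)=q,\ B(t)=A\}\in\mathcal F(q)$ for all $t,q,A$. Its reward, and the value random field, are

$$\mathfrak R(B)\triangleq\sum_{t\ge0}\beta^t\Big[(1-\beta)g(B(t))+\sum_{i\in B(t)}h_i(T_i(t)+1)\Big],\qquad \Phi(s)\triangleq\operatorname*{esssup}_B E[\mathfrak R(B)\mid\mathcal F(s)].$$

For $\lambda\in\mathbf R^d$, write $\lambda(A)=\sum_{i\in A}\lambda_i$ and

$$g^*(\lambda)\triangleq\max_A\,[g(A)+\lambda(A)],$$

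and let $D(\lambda)$ be the family of maximizing sets. Define $L_i$ and $X_i$ with starting time $s_i$, and along a strategy set

$$\mu_i(t)=M_i(T_i(t)),\qquad \ell_i(t)=L_i(N_i(t)),\qquad x_i(t)=X_i(N_i(t)).$$

An *index strategy* is one with $B(t)\in D(\mu(t))$ for all $t$. Ties may be broken in any nonanticipating way. Always taking the first maximizer in a fixed list gives such a strategy.

LEMMA 3.1. *For every $g$ and every strategy $B$,*

$$E[\mathfrak R(B)\mid\mathcal F(s)]=(1-\beta)E\Big[\sum_{t\ge0}\beta^t\Big\{g(B(t))+\sum_{i\in B(t)}\ell_i(t)-\sum_{i\notin B(t)}x_i(t)\Big\}\,\Big|\,\mathcal F(s)\Big]. \qquad \textbf{[3.2]}$$

We shall use two conditions, the first of which is from ref. 15.

**(GS)** *Gross substitutes.* If $\lambda'\le\lambda$ and $A\in D(\lambda)$, then some member of $D(\lambda')$ contains $\{i\in A:\lambda_i'=\lambda_i\}$.

**(P)** *Positivity.* The function $g$ is nonnegative on feasible sets. Moreover, either all rewards are nonnegative or $g$ is nonincreasing under inclusion.

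*Example 3.1 (matroids):* A matroid is a nonempty family of sets, closed under taking subsets, in which any member can be enlarged by an element of any larger member. Let $g=0$ on this family and $g=-\infty$ elsewhere. This covers nested quotas on groups of arms, forests in a graph, and machines with eligibility restrictions. Condition (P) holds for rewards of either sign.

*Example 3.2 (unlike machines):* Machine $j$ contributes $b_{ij}\in\mathbf R\cup\{-\infty\}$ when it serves arm $i$, and $b_{0j}\in\mathbf R$ when idle. Let $g(A)$ be the largest total over assignments of the arms of $A$ to distinct machines. Condition (P) holds if the rewards and the finite $b_{ij}$, including the $b_{0j}$, are nonnegative.

The following fact is known (cf. ref. 18); we include its short proof.

LEMMA 3.2. *Both examples satisfy* (GS).

## Section 4. An Extremal Problem for Sequences

For a nonincreasing, nonnegative sequence $r=\{r_t\}_{t\ge0}$ with $r_0>0$, let

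$$W_t\triangleq\sum_{u<t}r_u,\qquad a_r(n)\triangleq\inf_{t\ge0}(W_t+nr_t).$$

With the weights $w_n=(1-\beta)\beta^{n-1}$, $n\ge1$, define

$$\gamma(\beta)\triangleq\sup_r\frac{\sum_{n\ge1}w_na_r(n)}{\sum_{t\ge0}\beta^tr_t},\qquad \rho(\beta)\triangleq\frac1{\gamma(\beta)}. \qquad \textbf{[4.1]}$$

A scalar recursion computes this constant to any accuracy. It uses the function

$$\psi(z)\triangleq\inf_{n\ge1}\Big[\Big(1-\frac1n\Big)z+\frac{\beta^n}{n}\Big],\qquad z\ge0.$$

LEMMA 4.1. *For each $k\ge1$ there is a unique $c=c_k>0$ for which the backward recursion*

$$z_k=0,\qquad z_t=c(1-\beta)\beta^t+\psi(z_{t+1}),\quad 0\le t<k, \qquad \textbf{[4.2]}$$

*gives $z_0=1$. It satisfies*

$$(1-\beta^k)c_k\le\gamma(\beta)\le c_k. \qquad \textbf{[4.3]}$$

*The supremum in Eq.* **4.1** *is unchanged if $r$ is restricted to integer sequences that eventually vanish.*

LEMMA 4.2. *There is a unique continuous $v:[0,\infty)\to[1/3,1]$ such that*

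$$v(x)=\int_x^\infty e^{x-y}\frac{y}{y+v(y)}\,dy, \qquad \textbf{[4.4]}$$

*and*

$$\inf_{0<\beta<1}\rho(\beta)=\lim_{\beta\uparrow1}\rho(\beta)=\rho_*\triangleq\frac1{1+v(0)}.$$

*Remark 4.1:* Numerical evaluation gives $\rho(1/2)\approx0.816$ and $\rho_*\approx0.674$. No proof depends on these decimals.

## Section 5. The Whittle Reduction for Sets of Arms

Suppose that the sequences $L_1,\dots,L_d$ were known in advance and that arm $i$ paid the nonincreasing rewards $(1-\beta)L_i^+(u)$, $u\ge0$. The value of this deterministic problem would be

$$\Gamma(L)\triangleq\sup_B\,(1-\beta)\sum_{t\ge0}\beta^t\Big[g(B(t))+\sum_{i\in B(t)}L_i^+(N_i(t))\Big], \qquad \textbf{[5.1]}$$

where the supremum is over all schedules. It is measurable, being a limit of finite-horizon maxima, and it is integrable because the $L_i(0)$ are. The *Whittle field* is

$$F(s)\triangleq E[\Gamma(L)\mid\mathcal F(s)].$$

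THEOREM 5.1. *Under* (GS), *every index strategy $B^*$ for $s$ satisfies*

$$E[\mathfrak R(B^*)\mid\mathcal F(s)]=(1-\beta)E\Big[\sum_{t\ge0}\beta^tg^*(\ell(t))\,\Big|\,\mathcal F(s)\Big],\qquad a.s. \qquad \textbf{[5.2]}$$

*If* (P) *holds as well, then*

$$\rho(\beta)F(s)\le E[\mathfrak R(B^*)\mid\mathcal F(s)]\le\Phi(s)\le F(s),\qquad a.s. \qquad \textbf{[5.3]}$$

COROLLARY 5.1. *Under any matroid constraint, and for rewards of either sign, every index strategy earns at least $\rho(\beta)\Phi(s)\ge\rho_*\Phi(s)$.*

COROLLARY 5.2. *Let $g(\emptyset)=M\ge0$, let $g=0$ on singletons, and let all other sets be infeasible. Then every index strategy is optimal, and*

$$\Phi(s)=F(s)=M+\int_M^\infty\Big(1-\prod_{i=1}^dE[\beta^{\sigma_i(m)}\mid\mathcal F_i(s_i)]\Big)dm, \qquad \textbf{[5.4]}$$

*where $\sigma_i(m)=\inf\{u\ge0:L_i(u)\le m\}$.*

*Remark 5.1:* *Corollary 5.2* contains theorem 5.1 of ref. 5 and its corollaries. Some index strategy stays idle forever once it is idle, so $\Phi$ is also the value with permanent retirement. For rewards in $[0,K(1-\beta)]$, the factors in Eq. **5.4** are $\partial^+V_i(s_i;m)/\partial m$ (lemma 2.2 of ref. 5), and they equal one for $m\ge K$. Thus $F$ is the field of that paper. Its Bellman relations follow by considering an arbitrary first move followed by an index strategy.

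## Section 6. Sharpness and Converses

It is natural to ask whether a different index would do better. A *priority rule* for a matroid gives each arm a score in each period. It scans the arms by decreasing score, with ties going to the smaller label, and engages each arm of nonnegative score that keeps the set feasible. We require only that, at any given time, deterministic arms with the same remaining rewards receive the same score. Taking the Gittins index as the score gives an index strategy.

THEOREM 6.1. *For every $\beta\in(0,1)$ and $\varepsilon>0$ there is a matroid with the following two properties.*

(*i*) *For some bounded, nonnegative, deterministic rewards with $\Phi(0)>0$, every index strategy earns at most $(\rho(\beta)+\varepsilon)\Phi(0)$, however it breaks ties.*

(*ii*) *For some rewards of the same kind, every priority rule earns at most $(\rho(\beta)+\varepsilon)\Phi(0)$.*

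Thus the constant in *Theorem 5.1* and *Corollary 5.1* is best possible for every $\beta$, and the Gittins index is a minimax priority rule over the class of matroids. A particular matroid may admit a larger constant. Part (*ii*) makes no claim about randomized rules or about rules that score identical arms differently.

The last theorem concerns the structural hypotheses. A *constraint* is a nonempty family $\mathcal I$ closed under taking subsets, with $g=0$ on $\mathcal I$ and $g=-\infty$ elsewhere. Its *minors* are obtained by deleting arms and by passing to $\{A:A\cap S=\emptyset,\ A\cup S\in\mathcal I\}$ for some $S\in\mathcal I$.

THEOREM 6.2. *Allow rewards of either sign.*

(*i*) *Eq.* **5.2** *holds for all rewards and all index strategies if and only if $g$ satisfies* (GS).

(*ii*) *Consider a class of constraints closed under minors. If it consists of matroids, index strategies always earn at least $\rho_*\Phi$. Otherwise they guarantee no positive fraction of $\Phi$ uniformly in $\beta$.*

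(*iii*) *For a matroid, all index strategies are optimal for all rewards if and only if every minimal infeasible set has at most two elements.*

*Remark 6.1:* Condition (P) cannot be omitted from **5.3**. The function $g(A)=-(|A|-1)^+$ is an instance of *Example 3.2*. Let each arm pay $(1-\beta)(1+\delta)$ once and nothing afterward. An index strategy engages all arms at once and earns $(1-\beta)(1+d\delta)$, whereas engaging them one at a time earns at least $1-\beta^d$.

## Section 7. Proofs

*Proof of Lemma 2.1:* The first claim holds because $L(u)\le M(s+u)$ and $Q(s+u;\cdot)$ is strictly decreasing. By Lipschitz continuity and approximation with simple random variables, Eq. **2.2** remains valid when $m$ is integrable and $\mathcal F(t)$-measurable. Take $t=s+u$ and $m=L(u)$. It remains to check that $Q^+(s+u+1;L(u))=X(u+1)$. If $M(s+u+1)\ge L(u)$, this holds because $L(u+1)=L(u)$. Otherwise both sides vanish. ∎

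*Proof of Lemma 3.1:* Fix $i$, and write $E_s$ for expectation given $\mathcal F(s)$. Put

$$K(u)=|M_i(s_i)|+\frac1{1-\beta}\sum_{j\le u}|h_i(s_i+j+1)|,\qquad \eta(u)=\sum_{j\ge u}\beta^{j-u}|h_i(s_i+j+1)|.$$

The sequence $K$ is nondecreasing, and $\sum_u\beta^uEK(u)<\infty$ by **2.1**. The bounds of *Section 2* give

$$|L_i(u)|\le K(u),\qquad 0\le X_i(u)\le K(u)+E[\eta(u)\mid\mathcal F_i(s_i+u)].$$

In particular $\sum_t\beta^tE|\ell_i(t)|<\infty$. Partitioning according to the value of $T(n)$ and using **3.1**, we get $Ex_i(n)\le EK(n)+E\eta(N_i(n))$. Now

$$\beta^n\eta(N_i(n))=\beta^{\,n-N_i(n)}\sum_{j\ge N_i(n)}\beta^j|h_i(s_i+j+1)|.$$

This is dominated by $\eta(0)$, and it tends to zero because $N_i(n)$ or $n-N_i(n)$ tends to infinity. Hence $\beta^nEx_i(n)\to0$.

Consider an event $\{T(t)=q,\ B(t)=A\}\in\mathcal F(q)$. If $i\in A$, apply Eq. **2.3**, in which **3.1** lets us condition on $\mathcal F(q)$. If $i\notin A$, then $x_i(t+1)=x_i(t)$. Summing over these events gives

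$$E_s\big[1_{\{i\in B(t)\}}\{h_i(T_i(t)+1)-(1-\beta)\ell_i(t)\}+(1-\beta)1_{\{i\notin B(t)\}}x_i(t)\big]=E_s[x_i(t)-\beta x_i(t+1)].$$

Multiply by $\beta^t$ and sum over $t<n$. Since $x_i(0)=0$, the right side becomes $-\beta^nE_sx_i(n)$, which tends to zero in $L^1$. On the left, use dominated convergence for the first term and monotone convergence for the second. Summing over $i$ proves Eq. **3.2**. ∎

*Proof of Lemma 3.2:* Both examples have the following exchange property. For feasible $A,A'$ and $j\in A\setminus A'$, there is a set $I\subseteq A'\setminus A$ with $|I|\le1$ such that

$$g(A)+g(A')\le g((A-j)\cup I)+g((A'+j)\setminus I).$$

For a matroid, take $I=\emptyset$ if $A'+j$ is feasible. Otherwise take an element other than $j$ of the circuit in $A'+j$ that is not spanned by $A-j$. One exists because $A-j$ does not span $j$. For *Example 3.2*, superpose optimal assignments of $A$ and $A'$ and exchange them along the alternating path that starts at arm $j$.

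It suffices to verify (GS) when a single coordinate $\lambda_j$ is lowered, since the general case follows by iteration. If $A\in D(\lambda')$ there is nothing to prove. Otherwise $j\in A$, and any $A'\in D(\lambda')$ omits $j$. The exchange inequality also holds for $g+\lambda$, which $A$ maximizes. Hence $(A-j)\cup I$ is at least as good as $A'$ for $\lambda$. Both sets omit $j$, so $(A-j)\cup I\in D(\lambda')$. ∎

*Proof of Lemma 4.1:* The function $\psi$ is continuous and nondecreasing, with $\psi(0)=0$. Thus $z_0$ increases continuously and strictly from $0$ to $\infty$ with $c$, which determines $c_k$. For $c=c_k$, backward induction gives $1=z_0\ge z_1\ge\dots\ge z_{k-1}>z_k=0$.

Let $\nu(p)=n$ for $\beta^n<p\le\beta^{n-1}$, an interval of length $w_n$. The function $\Lambda(p)=(1-\beta)\int_0^p\nu$ is an increasing bijection of $[0,1]$. Since $\int_0^1(\nu-n)^+=\beta^n/(1-\beta)$, we have

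$$\Lambda(p)\le(1-\beta)np+\beta^n,$$

with equality when $p>0$ and $n=\nu(p)$. Consequently $\psi(\Lambda(p))=\Lambda(p)-(1-\beta)p$. With $p_t=\Lambda^{-1}(z_t)$, the recursion **4.2** becomes

$$p_{t+1}+\int_{p_{t+1}}^{p_t}\nu(p)\,dp=c_k\beta^t,\qquad p_0=1,\quad p_k=0.$$

Therefore, for every $r$,

$$\sum_nw_na_r(n)=\int_0^1a_r(\nu(p))\,dp\le\sum_{t<k}\int_{p_{t+1}}^{p_t}[W_t+\nu(p)r_t]\,dp=c_k\sum_{t<k}\beta^tr_t. \qquad \textbf{[7.1]}$$

The last step uses $\sum_{t<k}(p_t-p_{t+1})W_t=\sum_{t<k}p_{t+1}r_t$. This proves $\gamma(\beta)\le c_k$.

For the other bound, put $n_t=\nu(p_{t+1})$ for $0\le t\le k-2$. These integers are nondecreasing. Define

$$r_0=1,\qquad r_{t+1}=(1-1/n_t)r_t\quad(t\le k-2),\qquad r_t=r_{k-1}\quad(t\ge k).$$

On passing from $t$ to $t+1$, the quantity $W_t+nr_t$ changes by $r_t(1-n/n_t)$ if $t\le k-2$, and by $r_{k-1}\ge0$ afterward. If $p_{t+1}<p\le p_t$, then $n=\nu(p)$ satisfies $n\ge n_j$ for $j<t$ and $n\le n_j$ for $t\le j\le k-2$. The infimum defining $a_r(n)$ is therefore attained at $t$, so **7.1** is an equality. Because $r$ is nonincreasing,

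$$\sum_{t<k}\beta^tr_t\ge(1-\beta^k)\sum_{t\ge0}\beta^tr_t,$$

and **4.3** follows.

This sequence $r$ is rational. Replacing its terms by zero from time $k'$ onward leaves $a_r(n)$ unchanged once $k'\ge k+n$, and we always have $a_r(n)\le n$. The ratio in Eq. **4.1** for the truncated sequences thus converges to that for $r$. Clearing denominators and letting $k\to\infty$ proves the last assertion. ∎

*Proof of Lemma 4.2:* Regard the right side of Eq. **4.4** as a map on continuous functions with values in $[1/3,1]$. Its values are at most $1$. By the Cauchy–Schwarz inequality they are at least

$$\int_0^\infty\frac{ye^{-y}}{1+y}\,dy\ge\frac{\big(\int_0^\infty ye^{-y}dy\big)^2}{\int_0^\infty y(1+y)e^{-y}dy}=\frac13.$$

Since $y/(y+v)^2\le1/(4v)\le3/4$, the map is a contraction in the supremum norm. This gives existence and uniqueness, and differentiation gives $v'=v-x/(x+v)$.

Put $\gamma_*=1+v(0)$ and $\theta(x)=\int_0^x y\,dy/(y+v(y))$. Then $\theta$ is an increasing bijection of $[0,\infty)$. The function $U=1+x+v$ satisfies $U\theta'=\theta'+x$ and $U'=U(1-\theta')$. Hence $U=\gamma_*e^{x-\theta}$, and

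$$e^{-x}(\theta'+x)=\gamma_*e^{-\theta}\theta'.$$

For any bounded Borel $f\ge0$, with $G(y)=\int_0^yf$, Fubini's theorem and a change of variables now give

$$\int_0^\infty e^{-x}[G(\theta(x))+xf(\theta(x))]\,dx=\int_0^\infty e^{-x}(\theta'(x)+x)f(\theta(x))\,dx=\gamma_*\int_0^\infty e^{-y}f(y)\,dy. \qquad \textbf{[7.2]}$$

Write $\beta=e^{-\alpha}$. Given $r$, let $f(y)=r_{\lfloor y/\alpha\rfloor}$, and let $\bar a$ be the linear interpolation of $a_r(n)$, $n\ge0$. Then $\bar a(0)=0$, and $\alpha\bar a(x/\alpha)\le G(y)+xf(y)$ for all $x,y\ge0$. Integration by parts and Eq. **7.2** yield

$$(1-\beta)\sum_nw_na_r(n)=\int_0^\infty e^{-x}\alpha\bar a(x/\alpha)\,dx\le\gamma_*(1-\beta)\sum_t\beta^tr_t.$$

Thus $\gamma(\beta)\le\gamma_*$ for every $\beta$.

For the limit, define a continuous decreasing function $f$ by

$$f(\theta(x))=\exp\Big(-\int_0^x\frac{dy}{y+v(y)}\Big).$$

Then

$$\frac{d}{dy}[G(\theta(y))+xf(\theta(y))]=f(\theta(y))\,\frac{y-x}{y+v(y)}. \qquad \textbf{[7.3]}$$

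Hence the infimum $H(x)=\inf_{y\ge0}[G(y)+xf(y)]$, which is nondecreasing in $x$, is attained at $\theta(x)$. For $r_t=f(\alpha t)$ we have $\alpha W_t\ge G(\alpha t)$, so $\alpha a_r(n)\ge H(\alpha n)$. Since $w_n=\int_{\alpha(n-1)}^{\alpha n}e^{-x}dx$, Eq. **7.2** gives

$$\alpha\sum_nw_na_r(n)\ge\int_0^\infty e^{-x}H(x)\,dx=\gamma_*\int_0^\infty e^{-y}f(y)\,dy.$$

As $\alpha\downarrow0$, the Riemann sums $\alpha\sum_t\beta^tr_t$ converge to the last integral. Therefore $\liminf_{\beta\uparrow1}\gamma(\beta)\ge\gamma_*$. ∎

*Proof of Eq.* **5.2**: Let $Z(t)=\{i:\mu_i(t)>\ell_i(t)\}$. By *Lemma 2.1*, this is also $\{i:x_i(t)>0\}$. In view of Eq. **3.2**, it suffices to show that

$$B^*(t)\in D(\ell(t))\quad\text{and}\quad Z(t)\subseteq B^*(t),\qquad t\ge0. \qquad \textbf{[7.4]}$$

Suppose that some member of $D(\ell(t))$ contains $Z(t)$. This is so at $t=0$, because $Z(0)$ is empty. For every $A$,

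$$g(A)+\sum_{i\in A}\mu_i(t)\le g^*(\ell(t))+\sum_{i\in Z(t)}[\mu_i(t)-\ell_i(t)],$$

with equality exactly when $A\in D(\ell(t))$ and $A\supseteq Z(t)$. Equality is attainable by supposition, and $B^*(t)$ maximizes the left side. Hence **7.4** holds at time $t$.

An arm outside $B^*(t)$ is outside $Z(t)$ and does not move, so $Z(t+1)\subseteq B^*(t)$. Also $\ell(t+1)\le\ell(t)$, with equality in the coordinates belonging to $Z(t+1)$. By (GS), some member of $D(\ell(t+1))$ contains $Z(t+1)$. This completes the induction. ∎

*Proof of inequalities* **5.3**: Since $x_i\ge0$, Eq. **3.2** gives $\Phi(s)\le F(s)$. For the lower bound we argue on a fixed sample path of $B^*$. The sequence $r_t=g^*(\ell(t))$ is nonincreasing.

Condition (P) implies that $g^*(\ell(t)^+)=r_t$ and that $\ell_i(t)\ge0$ for $i\in B^*(t)$. If the rewards are nonnegative, this is because all indices are. If $g$ is nonincreasing, it is because removing an arm of negative weight strictly improves a feasible set, and $B^*(t)\in D(\ell(t))$. In particular $r_t\ge0$.

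Take any schedule, and let $Y(n)$ be the sum of its first $n$ bracketed terms in Eq. **5.1**, without discounting. Fix $t$, and put $\lambda=\ell(t)^+$. The schedule collects each $L_i^+(u)$ at most once, and $L_i^+(u)\le\lambda_i+(L_i^+(u)-\lambda_i)^+$. The last term vanishes for $u\ge N_i^*(t)$, where $N^*$ counts the engagements of $B^*$. Therefore

$$Y(n)\le ng^*(\lambda)+\sum_i\sum_{u<N_i^*(t)}L_i^+(u)\le nr_t+W_t. \qquad \textbf{[7.5]}$$

The second inequality follows from **7.4** and from $g\ge0$ on feasible sets.

If $r_0=0$, this gives $\Gamma(L)=0$. Otherwise it gives $Y(n)\le a_r(n)$. By summation by parts, the schedule's discounted total in Eq. **5.1** is $(1-\beta)\sum_nw_nY(n)$. In either case,

$$\Gamma(L)\le\gamma(\beta)(1-\beta)\sum_t\beta^tr_t.$$

Take conditional expectations and use Eq. **5.2**. ∎

*Proof of Corollaries 5.1 and 5.2:* The first follows from *Theorem 5.1* and *Lemmas 3.2* and *4.2*.

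In the second, $g$ is nonincreasing and is the one-machine case of *Example 3.2*, so (GS) and (P) hold. For $m\ge M$, put $\sigma(m)=\sum_i\sigma_i(m)$. Under any schedule, the bracket in Eq. **5.1** exceeds $m$ in at most $\sigma(m)$ periods. Under an index strategy, **7.4** shows that it is always at least $M$ and that it exceeds $m$ in exactly the first $\sigma(m)$ periods. So an index strategy attains

$$\Gamma(L)=M+\int_M^\infty(1-\beta^{\sigma(m)})\,dm,$$

and by Eq. **5.2** it earns $F(s)$.

It remains to show that $E[\prod_i\xi_i\mid\mathcal F(s)]=\prod_iE[\xi_i\mid\mathcal F_i(s_i)]$ for bounded $\mathcal F_i(\infty)$-measurable $\xi_i$. By approximation we may take each $\xi_i$ to be $\mathcal F_i(n)$-measurable, with $n\ge\max_is_i$. Condition successively on $\mathcal F(s_1,n,\dots,n)$, $\mathcal F(s_1,s_2,n,\dots,n)$, and so on, applying **3.1** each time. ∎

*Proof of Theorem 6.1:* By *Lemma 4.1* there are integers $r_0\ge\dots\ge r_{k-1}>0$ such that, with $r_t=0$ for $t\ge k$,

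$$\sum_t\beta^tr_t<(\rho(\beta)+\varepsilon)\sum_nw_na_r(n). \qquad \textbf{[7.6]}$$

Take $r_0$ machines and disjoint classes of arms $C_0,\dots,C_{k-1}$, labeled class by class. Class $C_j$ has $r_j$ arms, each eligible for machines $1,\dots,r_j$. A set is feasible if its arms can be assigned to distinct eligible machines. Each arm pays $1-\beta$ at its first engagement and nothing afterward.

We use two classical facts about bipartite graphs (ref. 19). The subsets of one side that can be matched into the other side form a matroid. The largest matching has the size of the smallest vertex cover. The first fact shows that our constraint is a matroid.

To bound the value from below, match arms with *slots*, that is, with pairs consisting of a machine and a period. Consider a vertex cover of the eligibility graph for the first $n$ periods. Let $j$ be the first class with an arm outside the cover, or $j=k$ if there is none. The cover contains the $W_j$ arms of earlier classes and at least $nr_j$ slots. Hence this graph has a matching of size at least $a_r(n)$.

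The matchable sets of slots also form a matroid. A largest such set for $n$ periods therefore extends to a largest one for $n+1$ periods. These sets eventually stabilize, since there are finitely many arms. We obtain a single schedule that serves at least $a_r(n)$ distinct arms in its first $n$ periods, for every $n$. Thus

$$\Phi(0)\ge(1-\beta)\sum_nw_na_r(n). \qquad \textbf{[7.7]}$$

Now consider a priority rule, at a time when the used arms are exactly those of the classes before $C_j$, with $j<k$. All unused arms have one score, and so do all used arms. There are three cases.

- If the score of the unused arms is negative, none of them is engaged.
- If it is nonnegative, and either $j=0$ or it exceeds the score of the used arms, then $C_j$ is scanned first. This class fills every machine for which an unused arm is eligible.
- In the remaining case the used class $C_0$ is scanned first, and it fills all the machines.

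By induction, the classes are used whole, in order, and at most one per period. The rule therefore earns at most $(1-\beta)\sum_j\beta^jr_j$. Part (*ii*) follows from **7.6** and **7.7**.

For part (*i*), multiply the rewards of $C_j$ by $1+\delta/(j+1)$, with $\delta>0$. Once the earlier classes are used, at most $r_j$ unused arms can be engaged together, and those of $C_j$ have strictly the largest indices. Every index strategy therefore uses exactly the class $C_j$ in period $j$. It earns at most $(1+\delta)(1-\beta)\sum_j\beta^jr_j$, while **7.7** remains valid. Since **7.6** is strict, a small $\delta$ proves the claim. ∎

*Proof of Theorem 6.2:* (*i*) Sufficiency is part of *Theorem 5.1*. Suppose that (GS) fails for $\lambda'\le\lambda$ and $A\in D(\lambda)$, and put $Z=\{i\in A:\lambda'_i=\lambda_i\}$. Lowering coordinates outside $A$ keeps $A$ optimal, so we may assume that $\lambda=\lambda'$ outside $A$.

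Let an arm $i\notin Z$ pay $(1-\beta)\lambda_i$ first and $(1-\beta)\lambda_i'$ thereafter. Let an arm $i\in Z$ pay $(1-\beta)\lambda_i-\beta\delta$ first and $(1-\beta)(\lambda_i+\delta)$ thereafter. By Eq. **2.2** the initial index vector is $\lambda$, so an index strategy may begin with $A$. The next index vector is then $\lambda'+\delta1_Z$. For small $\delta>0$, all its maximizers belong to $D(\lambda')$. Hence $B(1)$ omits some $i\in Z$, and $x_i(1)>0$. Each term in braces in Eq. **3.2** is at most $g^*(\ell(t))$, strictly so for $t=1$. Thus Eq. **5.2** fails.

(*ii*) The first assertion is *Corollary 5.1*. If $\mathcal I$ is not a matroid, there are $A,A'\in\mathcal I$ with $|A'|>|A|$ such that no element of $A'\setminus A$ can be added to $A$. Choose them with $|A\setminus A'|$ minimal. This difference is nonempty; take $a$ in it and set $S=A-a$. Applying minimality twice gives distinct $b,c\in A'\setminus A$ with $S+b+c\in\mathcal I$. So $\mathcal I$ has a minor on three arms whose maximal sets are $\{a\}$ and $\{b,c\}$.

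Let $a$ always pay $1-\beta$. Let $b$ pay $1-\beta-\beta^2$ first and $\beta(1-\beta)$ thereafter. Let $c$ pay $2(1-\beta)$ first and nothing thereafter. The initial indices of $a$ and $c$ are $1$ and $2$. That of $b$ is positive, because $Q_b(0;0)=1-\beta$. An index strategy therefore begins with $\{b,c\}$. The indices then become $1,\beta,0$, and it engages $a$ forever. Its reward is $(1-\beta)(3+\beta)$, whereas $\Phi(0)\ge1$. Let $\beta\uparrow1$.

(*iii*) Suppose that every minimal infeasible set has at most two elements. The usable arms then split into classes, and feasibility means taking at most one arm from each class. The argument for *Corollary 5.2*, applied to each class with $M=0$, shows that an index strategy attains $\Gamma(L)$. It is therefore optimal.

Conversely, suppose that a minimal infeasible set has $n\ge3$ elements. Let two of them pay $1-\beta$ once, let the other $n-2$ pay $1-\beta$ forever, and let all remaining arms pay nothing. An index strategy may use both short-lived arms at time zero. It then collects $n-1,n-2,n-2,\dots$ units of $1-\beta$ in successive periods. Using those two arms one at a time collects $n-1,n-1,n-2,\dots$ units, which is strictly more. ∎

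---

1. Gittins, J. C. (1979) *J. R. Stat. Soc. B* **41**, 148–164.
2. Whittle, P. (1980) *J. R. Stat. Soc. B* **42**, 143–149.
3. Varaiya, P., Walrand, J. & Buyukkoc, C. (1985) *IEEE Trans. Autom. Control* **AC-30**, 426–439.
4. Mandelbaum, A. (1986) *Probab. Theory Rel. Fields* **71**, 129–147.
5. El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* **90**, 1232–1236.
6. Wang, C. (2023) *The Gittins Index Is Optimal for Dynamic Allocation with Conditionally Independent Filtrations*, arXiv:2312.09350.
7. Pandelis, D. G. & Teneketzis, D. (1999) *Math. Methods Oper. Res.* **50**, 449–461.
8. Bergemann, D. & Välimäki, J. (2001) *J. Econ. Dyn. Control* **25**, 1585–1594.
9. Glazebrook, K. D. & Wilkinson, D. J. (2000) *Ann. Appl. Probab.* **10**, 877–896.
10. Farias, V. F. & Madan, R. (2011) *Oper. Res.* **59**, 383–399.
11. Guha, S. & Munagala, K. (2013) *Approximation Algorithms for Bayesian Multi-Armed Bandit Problems*, arXiv:1306.3525.
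12. Gupta, A., Jiang, H., Scully, Z. & Singla, S. (2019) in *Integer Programming and Combinatorial Optimization* (Springer, Cham), pp. 233–246.
13. Papadigenopoulos, O. & Caramanis, C. (2021) *Recurrent Submodular Welfare and Matroid Blocking Bandits*, arXiv:2102.00321.
14. Weber, R. (1992) *Ann. Appl. Probab.* **2**, 1024–1033.
15. Kelso, A. S. & Crawford, V. P. (1982) *Econometrica* **50**, 1483–1504.
16. Nemhauser, G. L., Wolsey, L. A. & Fisher, M. L. (1978) *Math. Program.* **14**, 265–294.
17. Neveu, J. (1975) *Discrete-Parameter Martingales* (North-Holland, Amsterdam).
18. Fujishige, S. & Yang, Z. (2003) *Math. Oper. Res.* **28**, 463–469.
19. Schrijver, A. (2003) *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin).
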